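# A Short Proof of Consistency for Kernel Belief Propagation on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Song, Gretton and Guestrin that kernel belief propagation on a tree converges to the true beliefs. One resolvent identity yields both of the operator estimates on which the theorem rests. A change of norm then makes every exact message update nonexpansive, so that the logarithmic errors obey a linear recursion. We recover the original rate and its dependence on the tree, under the original assumptions, in a finite sample form with explicit constants. The argument also avoids an incorrect operator norm bound used in the original proof.

## 1 Introduction

Kernel belief propagation performs inference in a tree graphical model without a parametric description of the variables. Its messages belong to a reproducing kernel Hilbert space (RKHS) and are updated by operators learned from data. The method is due to Song, Gretton & Guestrin (2010), henceforth SGG, and builds on the conditional embeddings of Song et al. (2009). Its main guarantee, Theorem 3 of SGG, bounds the relative error of the estimated belief. It depends on their Theorems 1 and 2, which bound the errors of the individual operators. In this paper we prove all three from first principles, keeping their numbering.

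The first of these results is now well understood. Regression arguments in the style of Smale & Zhou (2007) improve its rate (Singh et al., 2019; Li et al., 2022; Mollenhauer et al., 2022), and we claim no novelty for the rate in our Theorem 1. The algorithm has also been extended to graphs with loops (Song et al., 2011) and to latent trees (Song et al., 2014). For the tree theorem itself, the only earlier proof we know is that of SGG. It analyzes the two kinds of operator separately, each time using a factorization through a correlation operator and a double series expansion. It then applies a union bound and an induction with second order remainders.

Our proof needs none of these devices. Both operators are built from the square roots of covariance operators, and up to a simple noise term, estimation only perturbs those square roots. A single bound therefore serves for both. On the tree, we measure errors by the larger of the RKHS norm and a multiple of the $L^2$ norm. Exact updates do not increase this norm, and Bernoulli's inequality turns the error recursion into a linear one.

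From SGG we retain the resolvent identity, the induction on relative errors, and the expansion of a product of perturbed messages. Other ingredients also have precedents. Hsu et al. (2012) pass errors through exact operators in a norm where these are nonexpansive, and Ihler et al. (2005) measure message errors logarithmically. Projected conditional expectations are well known to be nonexpansive in $L^2$ (Tsitsiklis & Van Roy, 1997), and the use of a strong and a weak norm for Markov operators goes back to Doeblin & Fortet (1937).

Sections 2 to 5 give the definitions and statements, and the appendix contains the complete proofs.

## 2 Inference on trees

Consider a tree graphical model with node set $\mathcal V$ and variables $X_t$ on a common domain. Choose as root $r$ the node whose belief is wanted. Write $\pi(t)$ for the parent of $t$, $\mathrm{ch}(t)$ for its children, and $h_t$ for its depth, with $h_r=0$. As in SGG, the descendants of observed nodes are pruned, so the fixed evidence $\bar x_t$ lies at leaves. All unobserved nodes other than $r$ are called internal.

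An observed leaf sends its parent the likelihood ratio $m_t(x)=\mathbb P(\bar x_t\mid X_{\pi(t)}=x)/\mathbb P(\bar x_t)$. The internal messages and the belief, embedded by a feature map $\varphi$, are

$$
m_t(x)=\mathbb E\Big[\prod_{u\in \mathrm{ch}(t)}m_u(X_t)\,\Big|\,X_{\pi(t)}=x\Big],
\qquad
B_r=\mathbb E\Big[\varphi(X_r)\prod_{u\in \mathrm{ch}(r)}m_u(X_r)\Big].
\tag{1}
$$

## 3 Hilbert space embeddings

Let $X$ and $Y$ have measurable feature maps $\varphi$ and $\phi$, with values in the unit balls of real separable Hilbert spaces $\mathcal F$ and $\mathcal G$. This covers the kernels $0\le k\le1$ of SGG's Theorem 3. For $f\in\mathcal F$ we write $f(x)=\langle f,\varphi(x)\rangle$, so that $|f(x)|\le\|f\|$, and likewise in $\mathcal G$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert-Schmidt norm. We use the standard inequalities $\|K\|\le\|K\|_{HS}$ and $\|JKL\|_{HS}\le\|J\|\|K\|_{HS}\|L\|$.

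The uncentered covariance operator $\mathcal C_{YX}=\mathbb E[\phi(Y)\otimes\varphi(X)]$ satisfies $\langle g,\mathcal C_{YX}f\rangle=\mathbb E[g(Y)f(X)]$. In particular, $0\preceq\mathcal C_{XX}\preceq I$. Its estimate $\hat{\mathcal C}_{YX}$ is the corresponding average over $m$ i.i.d. pairs. The summands are independent and have Hilbert-Schmidt norm at most one, so

$$
\mathbb E\|\hat{\mathcal C}_{YX}-\mathcal C_{YX}\|_{HS}^2\le 1/m.
\tag{2}
$$

The same bound holds for $\hat{\mathcal C}_{XX}$ and $\hat{\mathcal C}_{YY}$.

## 4 Conditional embeddings

For a regularization parameter $0<\lambda\le1$, put

$$
G_X=(\hat{\mathcal C}_{XX}+\lambda I)^{-1},\qquad
\eta=\lambda^{1/2}+\lambda^{-1}m^{-1/2},\qquad
\rho=\lambda^{1/2}+\lambda^{-2}m^{-1/2},
$$

and define $G_Y$ in the same way. Throughout, $w\ge1$ is an upper bound on the Hilbert-Schmidt norms of the operators $W$ in the assumptions below.

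### 4.1 Conditional distributions

The first assumption of SGG is that $\mathcal C_{YX}\mathcal C_{XX}^{-3/2}$ is Hilbert-Schmidt. Written without unbounded inverses, it reads

$$
\mathcal C_{YX}=W\mathcal C_{XX}^{3/2},\qquad \|W\|_{HS}\le w.
\tag{3}
$$

The conditional embedding operator $\mathcal C_{YX}\mathcal C_{XX}^{-1}$ and its estimate are then

$$
\mathcal U_{Y|X}=W\mathcal C_{XX}^{1/2},\qquad \hat{\mathcal U}_{Y|X}=\hat{\mathcal C}_{YX}G_X .
$$

**Theorem 1** *Under (3), $\mathbb E\|\hat{\mathcal U}_{Y|X}-\mathcal U_{Y|X}\|_{HS}\le2w\eta$.*

By Markov's inequality, this implies the rate $O_p(\lambda^{1/2}+\lambda^{-3/2}m^{-1/2})$ of SGG.

### 4.2 Likelihoods

Their second assumption is that $\mathcal C_{YY}^{-3/2}\mathcal C_{YX}\mathcal C_{XX}^{-3/2}$ is Hilbert-Schmidt, that is,

$$
\mathcal C_{YX}=\mathcal C_{YY}^{3/2}W\mathcal C_{XX}^{3/2},\qquad \|W\|_{HS}\le w.
\tag{4}
$$

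The likelihood operator $\mathcal C_{YY}^{-1}\mathcal C_{YX}\mathcal C_{XX}^{-1}$ and its estimate are then

$$
\mathcal A_{YX}=\mathcal C_{YY}^{1/2}W\mathcal C_{XX}^{1/2},\qquad \hat{\mathcal A}_{YX}=G_Y\hat{\mathcal C}_{YX}G_X .
$$

**Theorem 2** *Under (4), $\mathbb E\|\hat{\mathcal A}_{YX}-\mathcal A_{YX}\|_{HS}\le5w\rho$.*

This gives their rate $O_p(\rho)$. With other constants, the proofs of Theorems 1 and 2 also apply to unbounded features whose norms have finite fourth moments.

## 5 BP with estimated operators

At an unobserved node $t$, let $\xi_t(x)=\bigotimes_{u\in\mathrm{ch}(t)}\varphi(x)$, where an empty tensor product is $1\in\mathbb R$. With this feature map, $\bigotimes_u m_u$ takes the value $\prod_u m_u(x)$ at $x$. Writing $m_r=B_r$, every step of kernel belief propagation has the form $m_t=T_tM_t$:

| node $t$ | pre-message $M_t$ | operator $T_t$ |
|---|---|---|
| observed leaf | $\varphi(\bar x_t)$ | $\mathcal A_{X_{\pi(t)}X_t}$ |
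| internal | $\bigotimes_{u\in\mathrm{ch}(t)}m_u$ | $\mathcal U^*_{X_t\mid X_{\pi(t)}}$, with features $\xi_t$ for $X_t$ |
| root | $\bigotimes_{u\in\mathrm{ch}(r)}m_u$ | $\mathbb E[\varphi(X_r)\otimes\xi_r(X_r)]$ |

This recursion agrees with (1) under the standing assumptions of SGG that $\mathcal U$ represents conditional expectations and $\mathcal A$ represents likelihood ratios. We make no other use of those assumptions.

**Algorithm:** The estimate $\hat B_r=\hat m_r$ comes from the same recursion with empirical operators, $\hat m_t=\hat T_t\hat M_t$. Here $\hat M_t=M_t$ at observed leaves and $\hat M_t=\bigotimes_u\hat m_u$ elsewhere. Each $\hat T_t$ uses $m$ i.i.d. observations of the variables it involves, and the samples for different operators may be dependent. The operators are normalized as in the proofs of SGG, whose pseudocode suppresses factors of $m$.

**Sample complexity:** For the relative error to be defined we need $B_r\ne0$, and then no message is zero. The constant $R$ of SGG (supplement, equations 7–10) bounds $\|M_t\|/\|m_t\|$ at unobserved nodes and $1/\|m_t\|$ at observed leaves. We use only the consequence

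$$
\|M_t\|\le R\,\|m_t\|\qquad\text{for all }t\in\mathcal V.
\tag{5}
$$

Since $\|T_r\|\le1$, we have $R\ge1$.

**Theorem 3** *Assume (3) for the operators at internal nodes and (4) for those at observed leaves. Let $\beta=5w^2R\,\rho\sum_{i\in\mathcal V}R^{h_i}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\frac{\|\hat B_r-B_r\|}{\|B_r\|}\le e^{\beta/\delta}-1 .
\tag{6}
$$

*In particular, if $\lambda\to0$ and $\lambda^4m\to\infty$, then*

$$
\frac{\|\hat B_r-B_r\|}{\|B_r\|}=O_p\Big(\big(\lambda^{1/2}+\lambda^{-2}m^{-1/2}\big)\sum_{i\in\mathcal V}R^{h_i}\Big).
\tag{7}
$$

As the root was arbitrary, (7) is Theorem 3 of SGG, with the conditions on $\lambda$ that it inherits from their Theorem 2. The right side of (6) is at most $2\beta/\delta$ when $\beta\le\delta$, so the constant in (7) depends on the model only through $w^2R$. The tree may therefore grow with $m$, provided $w$ and $R$ stay bounded and $\beta\to0$.

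The original induction uses the claim that $0\le k\le1$ implies $\|\hat{\mathcal U}\|\le1$ (supplement, equation 13). This claim is false. Take independent $X,Y\in\{0,1\}$ with laws $(\frac12,\frac12)$ and $(\frac34,\frac14)$, and the kernel $k(x,x')=\mathbf 1\{x=x'\}$. Both (3) and (4) hold, but $\hat{\mathcal U}_{Y|X}$ converges to $(\frac34,\frac14)^\top(1,1)$, whose norm is $\sqrt5/2>1$. Lemma 2 in the appendix supplies a valid substitute.

## 6 Conclusion

The consistency of kernel belief propagation follows from one perturbation bound for the square root of a covariance operator, and one scalar recursion along the tree. The smoothness assumption that makes the updates learnable also makes them nonexpansive in an equivalent norm. This yields the dependence on the tree stated by SGG, with no remainder term.

# Appendix

## A.1 Preliminary result

Define $D_X=G_X\mathcal C_{XX}^{3/2}-\mathcal C_{XX}^{1/2}$, and $D_Y$ likewise. Write $\Delta=\hat{\mathcal C}_{YX}-\mathcal C_{YX}$.

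**Lemma 1** *$\mathbb E\|D_X\|^2\le\eta^2$ and $\mathbb E\|D_Y\|^2\le\eta^2$.*

**Proof** Drop the subscripts and set $H=(\mathcal C+\lambda I)^{-1}$. The identities $G-H=G(\mathcal C-\hat{\mathcal C})H$ and $H\mathcal C=I-\lambda H$ give

$$
D=G(\mathcal C-\hat{\mathcal C})H\mathcal C^{3/2}-\lambda H\mathcal C^{1/2}.
$$

We have $\|G\|\le\lambda^{-1}$. On the spectrum of $\mathcal C$, which lies in $[0,1]$, we also have $x^{3/2}/(x+\lambda)\le1$ and $\lambda x^{1/2}/(x+\lambda)\le\lambda^{1/2}$. Hence $\|D\|\le\lambda^{-1}\|\hat{\mathcal C}-\mathcal C\|+\lambda^{1/2}$. Apply (2) and Minkowski's inequality. ∎

## A.2 Proof of Theorem 1

Substituting $\hat{\mathcal C}_{YX}=W\mathcal C_{XX}^{3/2}+\Delta$ gives

$$
\hat{\mathcal U}_{Y|X}-\mathcal U_{Y|X}=WD_X^*+\Delta G_X .
$$

By Lemma 1 and (2), the expected Hilbert-Schmidt norm is at most $w\eta+\lambda^{-1}m^{-1/2}\le2w\eta$. ∎

## A.3 Proof of Theorem 2

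Substituting $\hat{\mathcal C}_{YX}=\mathcal C_{YY}^{3/2}W\mathcal C_{XX}^{3/2}+\Delta$ gives

$$
\hat{\mathcal A}_{YX}=(\mathcal C_{YY}^{1/2}+D_Y)\,W\,(\mathcal C_{XX}^{1/2}+D_X)^*+G_Y\Delta G_X .
$$

Expand the product and subtract $\mathcal A_{YX}$. By Lemma 1, (2) and the Cauchy-Schwarz inequality, the expected Hilbert-Schmidt norm of the difference is at most $w(2\eta+\eta^2)+\lambda^{-2}m^{-1/2}$. This is at most $5w\rho$, because $\eta\le\rho$ and $\eta^2\le2\lambda+2\lambda^{-2}m^{-1}\le2\rho$. ∎

## A.4 Proof of Theorem 3

For a vector $g$ in the feature space of a variable $Z$, define

$$
\|g\|_{L^2}=\big(\mathbb E\,g(Z)^2\big)^{1/2},\qquad N(g)=\max\{\|g\|,\ w\|g\|_{L^2}\}.
$$

The variable $Z$ is $X_t$ for pre-messages at $t$, $X_{\pi(t)}$ for messages sent by $t\neq r$, and $X_r$ for the belief. Since $|g(z)|\le\|g\|$, the norm $N$ satisfies

$$
\|g\|\le N(g)\le w\|g\|,\qquad
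N\Big(\bigotimes_u g_u\Big)\le N(g_v)\prod_{u\ne v}\|g_u\|\quad\text{for each }v,
\tag{8}
$$

where all the $g_u$ are evaluated at the same variable.

**Lemma 2** *At every unobserved node $t$, $N(T_tg)\le N(g)$ for all $g$.*

**Proof** Put $f=T_tg$. At the root, $f=\mathbb E[\varphi(X_r)g(X_r)]$, so $N(f)\le w\|f\|\le w\|g\|_{L^2}\le N(g)$.

At an internal node, write $X=X_{\pi(t)}$ and $Y=X_t$. By (3), $f=\mathcal C_{XX}^{1/2}W^*g$ and $\mathcal C_{XX}f=\mathcal C_{YX}^*g$. Therefore

$$
\|f\|_{L^2}^2=\langle f,\mathcal C_{XX}f\rangle=\mathbb E[f(X)g(Y)]\le\|f\|_{L^2}\|g\|_{L^2},
$$

$$
\|f\|^2=\langle\mathcal C_{XX}^{1/2}f,W^*g\rangle\le w\|f\|_{L^2}\|g\|.
$$

The first line gives $w\|f\|_{L^2}\le N(g)$. The second then gives $\|f\|\le N(g)$. ∎

To prove the theorem, set

$$
\epsilon_t=\|\hat T_t-T_t\|,\qquad e_t=\frac{N(\hat m_t-m_t)}{\|m_t\|},\qquad P_t=\prod_{u\in\mathrm{ch}(t)}(1+e_u).
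$$

At a node with children, expand $\hat M_t=\bigotimes_u\big(m_u+(\hat m_u-m_u)\big)$. By (8), the term with errors in a nonempty set $S$ of positions has $N$-norm at most $\|M_t\|\prod_{u\in S}e_u$. Summing over $S$,

$$
N(\hat M_t-M_t)\le(P_t-1)\|M_t\|,\qquad\text{and hence}\qquad\|\hat M_t\|\le P_t\|M_t\|.
\tag{9}
$$

This also holds at leaves, where $\hat M_t=M_t$ and $P_t=1$. Now write

$$
\hat m_t-m_t=T_t(\hat M_t-M_t)+(\hat T_t-T_t)\hat M_t .
$$

The first term vanishes at leaves, and elsewhere has $N$-norm at most $(P_t-1)\|M_t\|$ by Lemma 2 and (9). The second has $N$-norm at most $w\epsilon_tP_t\|M_t\|$ by (8) and (9). Using (5), and then Bernoulli's inequality with exponent $R\ge1$, we obtain

$$
1+e_t\le1+R\big[(1+w\epsilon_t)P_t-1\big]\le\big[(1+w\epsilon_t)P_t\big]^R .
$$

Taking logarithms gives the linear recursion

$$
\log(1+e_t)\le R\Big(w\epsilon_t+\sum_{u\in\mathrm{ch}(t)}\log(1+e_u)\Big),
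$$

which unrolls to

$$
\log(1+e_r)\le wR\sum_{i\in\mathcal V}R^{h_i}\epsilon_i .
$$

Finally, $\mathbb E\epsilon_i\le5w\rho$ at every node: by Theorem 2 at observed leaves, by Theorem 1 at internal nodes, and by (2) at the root. Thus $\mathbb E\log(1+e_r)\le\beta$. Since $\|\hat B_r-B_r\|/\|B_r\|\le e_r$, Markov's inequality gives (6). If $\lambda\to0$ and $\lambda^4m\to\infty$, then $\beta\to0$, and (7) follows from $e^x-1\le2x$ on $[0,1]$. ∎
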